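# Global Adversarial Manifolds and the Doubling of Dimension

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Global Manifolds and their Guarantees · 3 Extremal Examples · A Proofs

## Abstract

Suppose that the Jacobian of a mapping $\Phi:\mathbb R^N\to\mathbb R^M$ has at most $D$ singular values below $\sigma$ at each point of the uncertainty region $\{x:\|\Phi(x)-\Phi(x^\star)\|\le\varepsilon\}$. Small pieces of this region are then close to $D$-dimensional manifolds, which the Jackpot algorithm computes. We ask what dimension is needed to approximate the whole region by a single manifold. For small noise, dimension $2D$ gives accuracy $(1+\eta)\varepsilon/\sigma$, with curvature bounds independent of $N$, $M$ and the size of the region. Dimension $D$ suffices under a spectral gap. Without a gap, the doubling is unavoidable. In the noiseless case, the worst-case dimension is exactly $2D-1$ if $D$ is odd or one of $4,8,16,\dots$, and exactly $2D-2$ otherwise. In arbitrarily large ambient dimension, quadratic mappings already require dimension at least $2D-1-\log_2D$.

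**Keywords:** inverse problem, uncertainty quantification, identifiability, manifold fitting, characteristic classes

## 1. Introduction

Let $\Phi:\mathbb R^N\to\mathbb R^M$ be a forward mapping with Lipschitz Jacobian $J$, and let $x^\star$ be an estimate of its input. The inputs that cannot be distinguished from $x^\star$ at noise level $\varepsilon$ form the *uncertainty region*
$$\mathcal U^\varepsilon=\{x\in\mathbb R^N:\|f(x)\|\le\varepsilon\},\qquad f=\Phi-\Phi(x^\star).$$
Munier, Soubies and Weiss (2025) approximate this region near $x^\star$ by an *adversarial manifold*. Its dimension is the number $D$ of small singular values of $J(x^\star)$. To reach the rest of the region, they suggest updating the tangent plane along the way. This raises the question of whether the local manifolds can be assembled at all.

**Main objective.** Assuming that $J$ has at most $D$ small singular values throughout $\mathcal U^\varepsilon$, find the least dimension of a single manifold that approximates all of $\mathcal U^\varepsilon$.

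### 1.1 Motivating Examples

**A sphere.** For $\Phi(x)=\|x\|^2$ and $\|x^\star\|=1$, the set $\mathcal U^0$ is the unit sphere. One Jackpot chart covers a hemisphere. Updating the tangent plane recovers the rest, with no increase in dimension.

**A blind inverse problem.** Let $w\in\mathbb C$ be a signal and $z\in\mathbb C$ an unknown parameter of the device. Take $x^\star=0$ and
$$\Phi(z,w)=w-z\bar w.\tag{1}$$
Then $\mathcal U^0$ is the union of the plane $w=0$ and the Möbius band $\{(e^{2i\theta},te^{i\theta})\}$. The Jacobian has rank $2$, except on their common circle, where it has rank $1$. Thus $\mathcal U^0$ lies locally in three-dimensional manifolds. However, no three-dimensional manifold contains all of it (Proposition 8).

### 1.2 Related Works

#### 1.2.1 Structural Identifiability

For $\varepsilon=0$, we seek a manifold containing a given set. O'Neill (2023) characterized the compact sets that lie in a manifold of prescribed dimension, through a local condition and a continuous choice of tangent planes. He showed that the second condition is automatic in dimension one and can fail from dimension three on. His counterexample is essentially the zero set of (1). Bonatti and Crovisier (2016) also construct manifolds through compact sets from a given plane field. These works do not determine how many dimensions must be added when no such field exists.

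In algebraic geometry, the Bertini theorem of Kleiman and Altman (1979) places a scheme of local embedding dimension at most $D$ in a smooth variety of dimension at most $2D$. We adapt their dimension count in Lemma 16. That argument gives neither curvature bounds nor lower bounds.

#### 1.2.2 Practical Identifiability

For $\varepsilon>0$, the guarantee of Munier et al. (2025, Proposition 11 and Theorem 12) is an error of $2\varepsilon/(\sigma-L\delta)$ in a ball of radius $\delta<\sigma/L$. Here $\sigma$ is the $(N-D)$-th singular value of $J(x^\star)$ and $L$ is the Lipschitz constant of $J$. Continuation methods go beyond one ball, but assume constant rank (Rheinboldt, 1996) or follow a single curve (Raman et al., 2017).

Quantitative manifold fitting assumes two-sided closeness to planes (Fefferman et al., 2020) or a coherent family of planes (David and Toro, 2012). Uncertainty regions need not provide either. Our construction first produces a coherent family, using the color-by-color perturbation scheme of Donaldson (1996). It then glues local equations in the manner of Fefferman, Mitter and Narayanan (2016).

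### 1.3 Main Contribution

We prove three results.

- A manifold of dimension $2D$ approximates the entire region, with constants independent of the size of the problem (Theorem 2).
- The worst-case dimension in the noiseless case has an exact formula for every $D$ (Theorem 5).
- The doubling persists for quadratic mappings in large ambient dimension (Theorem 6).

To our knowledge, the earlier examples showed only that dimension $D$ can fail.

## 2. Global Manifolds and their Guarantees

Norms are Euclidean or operator norms, and $\mathcal B(x,r)$ is a closed ball. The singular values of $J(x)$, padded with zeros, are $\sigma_1(x)\ge\dots\ge\sigma_N(x)$. Unless stated otherwise, a *manifold* is an embedded $C^1$ submanifold of $\mathbb R^N$ without boundary. It need not be closed, and its components may have different dimensions.

### 2.1 Approximation Guarantees

**Assumption 1.** *We have $1\le D<N$, the Jacobian is $L$-Lipschitz with $L>0$, and $\sigma_{N-D}(x)\ge\sigma>0$ for all $x\in\mathcal U^{\varepsilon_0}$, where $\varepsilon_0\ge0$.*

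The last $D$ singular values are unconstrained, and the region may be unbounded.

**Theorem 2 (Global approximation).** *For every $D\ge1$ and $\eta\in(0,1)$ there are $c,\rho,C>0$, depending only on $D$ and $\eta$, with the following property. Under Assumption 1 with $\varepsilon_0\le c\sigma^2/L$, there is a manifold $\mathcal M$ of dimension $d=\min(2D,N)$ such that:*

*(a) For every $\varepsilon\in[0,\varepsilon_0]$,*
$$\mathcal U^\varepsilon\subseteq\mathcal M+\mathcal B\big(0,(1+\eta)\varepsilon/\sigma\big).$$

*(b) In each ball $\mathcal B(a,\rho\sigma/L)$ with $a\in\mathcal U^{\varepsilon_0}$, the manifold coincides with a graph over a $d$-plane. The derivative of the graphing map has norm at most $1$ and is $CL/\sigma$-Lipschitz.*

*Moreover:*

*(c) If $\sigma_{N-D+1}\le(1-\eta)\sigma$ on $\mathcal U^{\varepsilon_0}$, one can take $d=D$.*

*(d) If $\sigma_1\le\kappa\sigma$ on $\mathcal U^{\varepsilon_0}$, and the constants may also depend on $\kappa$, then (a) holds with $\mathcal M\cap\mathcal U^{(1+\eta)\varepsilon}$ in place of $\mathcal M$.*

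The proof is in Appendix A.1.

**Remark 3.** Property (b) excludes space-filling constructions. The accuracy in (a) is optimal up to the factor $1+\eta$. Indeed, for $\Phi(x)=\sigma x$ the region is a ball of radius $\varepsilon/\sigma$. As $\varepsilon\to0$, it has points at distance $(1-o(1))\varepsilon/\sigma$ from any fixed manifold of positive codimension through $x^\star$.

### 2.2 The Exact Dimension

Property (a) implies $\mathcal U^0\subseteq\mathcal M$. This inclusion alone forces the doubling.

**Definition 4.** *A mapping $\Phi$ is* $D$-admissible *if $J$ is Lipschitz, $\mathcal U^0$ is compact, and $\dim\ker J\le D$ on $\mathcal U^0$. Let $d^\star(D)$ be the least $d$ such that, for all $N,M$ and all $D$-admissible $\Phi$, the set $\mathcal U^0$ lies in a manifold whose components have dimension at most $d$.*

**Theorem 5 (Exact dimension).** *For every $D\ge1$,*
$$d^\star(D)=\begin{cases}2D-1&\text{if $D$ is odd or }D\in\{4,8,16,\dots\},\\ 2D-2&\text{otherwise.}\end{cases}$$
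*The value is attained by a $C^\infty$ mapping for which $\mathcal U^0$ is connected.*

| $D$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $d^\star(D)$ | 1 | 2 | 5 | 7 | 9 | 10 | 13 | 15 | 17 | 18 |

The upper bound is proved in Appendix A.2 and the lower bound in Appendix A.3. By Proposition 7, the same formula answers the purely geometric question for compact sets that lie locally in smooth $D$-dimensional manifolds.

### 2.3 Large Ambient Dimension

For $D\ge3$, the examples behind Theorem 5 have $N=d^\star(D)$, whereas applications have $N\gg D$. Additional room helps very little. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

**Theorem 6 (Quadratic mappings).** *Let $D\ge3$.*

*(a) For all sufficiently large $N$ there is a $D$-admissible polynomial mapping of degree two on $\mathbb R^N$ such that every manifold containing $\mathcal U^0$ has a component of dimension at least*
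$$2D-1-\alpha(D-1)\ \ge\ 2D-1-\log_2D.$$
*The bound also holds for the image of $\mathcal U^0$ under any $C^1$ embedding $\mathbb R^N\to\mathbb R^{N'}$.*

*(b) If $N\ge2D$ and $D$ is not a power of two, dimension $2D-2$ suffices for every $D$-admissible mapping. In particular, (a) is exact for $D=3,5,9,17,\dots$*

The proof is in Appendices A.2 and A.3.

### 2.4 Discussion

**The role of the spectral gap.** Locally, a gap makes the computed tangent plane stable. Globally, it can halve the required dimension. The mappings in Theorems 5 and 6 have compact $\mathcal U^\varepsilon$ for small $\varepsilon>0$, so they satisfy the hypotheses of Theorem 2 for some $\sigma,\varepsilon_0>0$. Hence the dimension $2D$ in Theorem 2 exceeds the optimum by at most two.

**Consequences for continuation.** For $D\ge3$, no rule for updating a $D$-dimensional tangent plane can always produce one manifold containing the whole region. An algorithm must raise the dimension or return pieces that do not form a manifold.

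**Limitations.** Without a gap, our constants deteriorate quickly with $D$, and we make no claim of numerical efficiency. We do not know whether the uniform bounds of Theorem 2 hold in dimension $d^\star(D)$. For general $D$ and large $N$, our upper and lower bounds differ by at most $\log_2D$.

## 3. Extremal Examples

The propositions of this section are proved in Appendix A.3.

### 3.1 Two Incompatible Pieces

It is enough to construct sets, because suitable mappings then exist.

**Proposition 7.** *Let $K\subset\mathbb R^N$ be nonempty, compact, and locally contained in $C^\infty$ manifolds of dimension $D$. Then $K=\mathcal U^0$ for a $D$-admissible $C^\infty$ mapping that is constant outside a ball.*

The first piece excludes dimension $D$.

**Proposition 8 (After O'Neill, 2023).** *Let $3\le D<N$ and*
$$K_1=\{(z,w)\in\mathbb C^2:w=z\bar w,\ |z|\le1,\ |w|\le1\}\times[-1,1]^{D-3}\subset\mathbb R^{D+1}\subseteq\mathbb R^N.$$
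*This connected set lies locally in $C^\infty$ manifolds of dimension $D$, but in no manifold of dimension at most $D$.*

The second piece excludes every dimension strictly between $D$ and $N$.

**Proposition 9.** *Let $D\ge3$, and let $N$ be the value of the formula in Theorem 5. There is a compact connected smooth $D$-manifold $K_2\subset\mathbb R^N$ with nonempty boundary whose normal bundle has no nonzero proper subbundle.*

Joining the two pieces by an arc gives a set that lies in no manifold of positive codimension.

### 3.2 A Tower of Möbius Bands

Let $n=D-2\ge1$, and let $e_0,\dots,e_n$ be the canonical basis of $\mathbb R^{n+1}$. The unknowns are symmetric matrices $A_1,\dots,A_n$ of size $n+1$, a vector $v\in\mathbb R^{n+1}$ and a scalar $t$. Put $|A|^2=\frac12\operatorname{tr}A^2$ and $A_{n+1}=v$, and define the affine expressions
$$p_0=e_0e_0^T,\qquad q_j=p_{j-1}+e_je_j^T,\qquad p_j=\tfrac12(q_j+A_j)\qquad(1\le j\le n).$$
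Consider the cubic system
$$q_jA_j=A_j,\quad\operatorname{tr}A_j=0\quad(1\le j\le n),\qquad p_nv=v,\tag{2}$$
$$(1-|A_i|^2)A_j=0\quad(1\le i<j\le n+1),\tag{3}$$
$$t^2+|A_1|^2+\dots+|A_n|^2+\|v\|^2=n+1.\tag{4}$$

**Proposition 10.** *At every solution of (2)–(4), the kernel of the Jacobian has dimension at most $D$. Every manifold containing the solution set, or its image under a $C^1$ embedding of the ambient space, has a component of dimension at least $2D-1-\alpha(D-1)$.*

The solution set contains an iterated circle bundle, the real form of the bounded flag manifold of Buchstaber and Ray (1998). Such towers are known to carry dual Stiefel–Whitney classes of high degree (see Davis, 2025). Our system fills in the circles one level at a time. The tower can then be contracted inside the solution set, although the local dimension has grown by only two.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

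Replacing $f(x)$ by $(L/\sigma^2)f(\sigma x/L)$, we assume $\sigma=L=1$. Throughout A.1, $K$ is any subset of $\mathcal U^{\varepsilon_0}$. Let $\mathcal V_\tau(x)$ be the span of the right singular vectors of $J(x)$ with singular value at most $\tau$. For $\tau<1$ and $x\in K$, it has dimension at most $D$.

#### A.1.1 Preliminaries

**Lemma 11.** *If $a\in K$, $t>0$ and $8\varepsilon_0\le t\le r\le1/2$, every $t$-separated subset of $K\cap\mathcal B(a,r)$ has at most $(9r/t)^D$ points.*

**Proof.** Let $P$ project onto the last $D$ right singular vectors of $J(a)$. If $h$ is the difference of two distinct points of the subset, then
$$\|(I-P)h\|\le\|J(a)h\|\le2\varepsilon_0+\|h\|/2.$$
Hence $\|Ph\|\ge\|h\|/2-2\varepsilon_0\ge t/4$. Comparing volumes in the range of $P$ gives the bound $(1+8r/t)^D$. ∎

**Nets.** Let $0<r\le1/20$ and $\varepsilon_0\le r/8$. An *$r$-net* is a maximal $r$-separated family $(x_i)$ in $K$. By Lemma 11, each ball $\mathcal B(a,10r)$ with $a\in K$ contains at most $m=90^D$ of its points. A greedy choice assigns colors $\operatorname{col}(i)\in\{1,\dots,m\}$ so that points of the same color are more than $10r$ apart.

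Take smooth radial cutoffs $0\le\chi_i\le1$, equal to $1$ on $\mathcal B(x_i,2r)$ and supported in $\mathcal B(x_i,3r)$. On $K+\mathcal B(0,r)$ put $\psi_i=\chi_i/(\sum_j\chi_j^2)^{1/2}$. Then $\sum\psi_i^2=1$, and the derivatives of order $k\le2$ of $\chi_i$ and $\psi_i$ are bounded by $C(D)r^{-k}$.

**Lemma 12.** *Let $g$ be smooth with $g',g''\in L^2(\mathbb R)$, and let $\mathcal J=\begin{pmatrix}0&J^T\\J&0\end{pmatrix}$. Then $x\mapsto g(\mathcal J(x))$ is Lipschitz, with a constant depending only on $g$.*

**Proof.** We have $g'(s)=\int e^{its}\mu(t)\,dt$ with $\mu\in L^1$, so $g(s)=g(0)+\int\frac{e^{its}-1}{it}\mu(t)\,dt$. Now use $\|e^{it\mathcal J}-e^{it\mathcal J'}\|\le|t|\,\|\mathcal J-\mathcal J'\|$. ∎

For $0<\tau'<\tau<1$, fix an even smooth $g$ with values in $[0,1]$, equal to $1$ on $[-\tau',\tau']$ and to $0$ outside $(-\tau,\tau)$. We call $S=g((J^TJ)^{1/2})$ the *soft projector for $(\tau',\tau)$*. It is the upper left block of $g(\mathcal J)$, so it is Lipschitz. It is the identity on $\mathcal V_{\tau'}$, and its range lies in $\mathcal V_\tau$.

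We also use an elementary bound. Suppose that the nonzero singular values of $Y$ and $Y'$ are at least $\beta$, and that $P,P'$ project onto their ranges. The identity $P-P'=(I-P')P-P'(I-P)$ gives
$$\|P-P'\|\le2\|Y-Y'\|/\beta.\tag{5}$$

#### A.1.2 Construction of a Plane Field

**Definition 13.** *A $(d,\tau)$-field is a Lipschitz family $(P(x))_{x\in K}$ of orthogonal projectors of rank $d$ with $\mathcal V_\tau(x)\subseteq\operatorname{ran}P(x)$.*

**Proposition 14.** *Let $0<\tau<1$. There are $c,\Lambda>0$, depending only on $D$ and $\tau$, such that a $\Lambda$-Lipschitz $(\min(2D,N),\tau)$-field exists whenever $\varepsilon_0\le c$.*

**Proof.** All constants and scales below depend only on $D$ and $\tau$. We take $c$ smaller than one eighth of each of the finitely many scales used.

*Step 1: a field of bounded rank.* Put $N_0=m(m+1)D$ and $\tau_1=(1+\tau)/2$. If $N\le N_0$, start from the $(N,\tau_1)$-field $P=I$.

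Otherwise, let $S$ be the soft projector for $(\tau_1,(1+\tau_1)/2)$, with Lipschitz constant $\Lambda_0\ge1$. Take an $r$-net with $r=1/(20\Lambda_0)$. Let $V_i\in\mathbb R^{N\times D}$ contain the last $D$ right singular vectors at $x_i$, and let $E_k\in\mathbb R^{D\times mD}$ extract the $k$-th block of coordinates. Define
$$T=\sum_i\psi_iV_iE_{\operatorname{col}(i)}.$$
The indices active at a point have distinct colors. Thus $TT^T=\sum\psi_i^2V_iV_i^T$ and $\|T\|\le1$. Since $(I-V_iV_i^T)S(x_i)=0$, on $K$ we have
$$\|(I-TT^T)S\|\le3r\Lambda_0\le1/4.\tag{6}$$

Choose successively $Z_i\in\mathbb R^{N\times mD}$ with orthonormal columns. Require these columns to be orthogonal to those of $V_j$, and of every previously chosen $Z_j$, whenever $\|x_i-x_j\|\le10r$. This excludes at most $m^2D$ dimensions, so it is possible. The matrix $Z=\sum\psi_iZ_i$ satisfies $Z^TZ=I$ and $Z^TT=0$. Put $Y=T+Z(I-T^TT)$. Then
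$$Y^TY=T^TT+(I-T^TT)^2\succeq\tfrac34I,\qquad S-YT^TS=(I-ZT^T)(I-TT^T)S.$$
Let $Q_0$ project onto $(\operatorname{ran}Y)^\perp$. It is Lipschitz by (5), and $\|SQ_0\|=\|Q_0S\|\le1/2$ by (6).

Consequently, $(I-S)Q_0$ has rank $N-mD$, and its nonzero singular values are at least $1/2$. Its range is orthogonal to $\mathcal V_{\tau_1}$. By (5), the orthogonal complement of this range defines an $(mD,\tau_1)$-field.

*Step 2: removing one dimension.* Let $P$ be a $(d,\tau')$-field with $d>2D$, and let $0<\tau''<\tau'<1$. We construct a $(d-1,\tau'')$-field.

Let $S$ be the soft projector for $(\tau'',\tau')$ and put $H=P-S$. Then $\|H\|\le1$ and
$$\operatorname{ran}H\subseteq\operatorname{ran}P\cap\mathcal V_{\tau''}^\perp.$$
Also, $H$ is the identity on $\operatorname{ran}P\cap\mathcal V_{\tau'}^\perp$, whose dimension is at least $D+1$.

Take an $r$-net with $r=1/(20\max(1,\Lambda_H))$, where $\Lambda_H$ is our Lipschitz bound for $H$. Put $K_i=K\cap\mathcal B(x_i,r)$. Choose a $(D+1)$-dimensional space $F_i$ on which $H(x_i)$ is the identity. Then
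$$\|H(x)v\|\ge\|v\|/2\qquad(x\in K_i,\ v\in F_i).\tag{7}$$

We construct Lipschitz vector fields $s_k$ with values in $\operatorname{ran}H$, and constants $\beta_k\in(0,1]$, such that $\|s_k\|\ge\beta_k$ on every $K_i$ of color at most $k$. Start from $s_0=0$ and $\beta_0=1$, and set
$$s_{k+1}=s_k+H\sum_{\operatorname{col}(i)=k+1}\chi_iv_i,\qquad v_i\in F_i,\quad\|v_i\|\le\beta_k/2.$$
For every choice of the $v_i$, this field has norm at least $\beta_k/2$ on the sets already treated. It also has a Lipschitz bound $\Lambda'\ge1$ independent of that choice.

Fix $i$ of color $k+1$, so that $s_{k+1}=s_k+Hv_i$ on $K_i$. Take a $t$-net of $K_i$ with $t\le r$. For each of its points $y$, call $v\in F_i$ *bad* if $\|s_k(y)+H(y)v\|\le2\Lambda't$. By (7), the vectors that are bad for $y$ form a set of diameter at most $8\Lambda't$. By Lemma 11, the bad vectors occupy at most the fraction
$$(9r/t)^D(16\Lambda't/\beta_k)^{D+1}$$
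of the ball of radius $\beta_k/2$ in $F_i$. This is proportional to $t$, and we fix $t$ so that it is less than one. Choosing $v_i$ not bad gives $\|s_{k+1}\|\ge\Lambda't\ge t$ on $K_i$. We may therefore take $\beta_{k+1}=\min(\beta_k/2,t)$.

The final field $s=s_m$ has norm at least $\beta_m$ on $K$. Thus $P-ss^T/\|s\|^2$ is a $(d-1,\tau'')$-field.

At most $N_0$ applications of Step 2, each lowering the threshold by $(\tau_1-\tau)/N_0$, finish the proof. ∎

#### A.1.3 From the Field to the Manifold

**Proposition 15.** *Suppose that $K$ carries a $\Lambda$-Lipschitz $(d,\tau)$-field with $1/2\le\tau<1$. There are $r_0,C>0$, depending only on $D$ and $\Lambda$, with the following property. If $0<r\le r_0$ and $\varepsilon_0\le r/8$, the set $\Omega=\{\operatorname{dist}(\cdot,K)<r/2\}$ contains a $d$-manifold $\mathcal M\supseteq\mathcal U^0\cap\Omega$ such that, for every $a\in K$:*

*(i) In $\mathcal B(a,r/4)$, it is the graph of a map whose derivative has norm at most $1$ and is $C$-Lipschitz.*

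*(ii) If $f(a)=0$, then $\ker J(a)\subseteq T_a\mathcal M$.*

*(iii) Some $x\in\mathcal M$ satisfies*
$$\|x-a\|\le(\tau^{-1}+Cr)\|f(a)\|,\qquad\|f(x)\|\le\big(1+Cr\|J(a)\|\big)\|f(a)\|.$$

**Proof.** On $K$ put $Q=I-P$ and $R=QJ^+$, where $J^+$ is the pseudo-inverse. Since $Q$ vanishes on $\mathcal V_\tau$, we have $RJ=Q$ and $\|R\|\le2$. In the definition of $R$, we may replace $J^+$ by the upper right block of $g(\mathcal J)$, where $g$ is smooth, odd and equal to $1/s$ for $|s|\ge1/2$. Hence $R$ is $C$-Lipschitz by Lemma 12.

Take an $r$-net. On $K+\mathcal B(0,r)$, let $\bar Q$ be the spectral projector of $\sum\psi_i^2Q(x_i)$ for the eigenvalues above $1/2$. Define
$$B=\bar Q\sum_i\psi_i^2R(x_i),\qquad G=Bf,\qquad\mathcal M=\{x\in\Omega:G(x)=0\}.$$
This set contains $\mathcal U^0\cap\Omega$.

Fix $a\in K$. For a matrix function $E$ and a constant matrix $E_0$, write $E\approx E_0$ if, on $\mathcal B(a,r)$,
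$$\|E-E_0\|\le Cr,\qquad\|dE\|\le C,\qquad\|d^2E\|\le C/r.$$
If $\|E_i-E_0\|\le Cr$ for all active indices, then $\sum\psi_i^2E_i=E_0+\sum\psi_i^2(E_i-E_0)\approx E_0$. This applies to $Q(x_i)$, to $R(x_i)$, and to
$$R(x_i)J(a)=Q(x_i)+R(x_i)\big(J(a)-J(x_i)\big).$$
For small $r$, the Cauchy integral over $|\zeta-1|=1/2$ gives $\bar Q\approx Q(a)$. Therefore
$$B\approx R(a),\qquad A:=B\,J(a)\approx Q(a).$$

Write $f(a+h)=f(a)+J(a)h+e(h)$, where $e(0)=0$, $de(0)=0$ and $de$ is $1$-Lipschitz. Then
$$G(a+h)=B(a+h)\big(f(a)+e(h)\big)+A(a+h)h.$$
Since $\|f(a)\|\le r$, differentiation shows that on $\mathcal B(a,r)$
$$\|dG-Q(a)\|\le Cr,\qquad dG\text{ is $C$-Lipschitz}.\tag{8}$$

The projector $Q(a)$ is injective on $\operatorname{ran}\bar Q$, so $G=0$ is equivalent to $Q(a)G=0$. Let $z\in\operatorname{ran}P(a)$ with $\|z\|\le r/2$. By (8) and $\|G(a)\|\le r/4$, the map
$$w\mapsto w-Q(a)G(a+z+w)\tag{9}$$
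is, for small $r$, a $\frac12$-contraction of the ball of radius $r/2$ in $\operatorname{ran}Q(a)$ into its interior. Its fixed point defines the graph in (i). The implicit function theorem and (8) give the derivative bounds. These graphs describe $\mathcal M$ in open balls covering $\Omega$, so $\mathcal M$ is a manifold. If $f(a)=0$, then $dG(a)=B(a)J(a)$, which proves (ii).

For (iii), let $\Pi$ project onto $\operatorname{ran}R(a)^T$. This space lies in the span of the left singular vectors with singular value above $\tau$. Thus $h_0=-J(a)^+\Pi f(a)$ satisfies
$$\|h_0\|\le\|f(a)\|/\tau\le r/4,\qquad f(a)+J(a)h_0=(I-\Pi)f(a).$$
Since $R(a)(I-\Pi)=0$ and $B\approx R(a)$, we get $\|G(a+h_0)\|\le Cr\|f(a)\|$. Iterate (9) with $z=P(a)h_0$, starting from $w=Q(a)h_0$. The limit gives $x=a+h\in\mathcal M$ with $\|h-h_0\|\le2\|G(a+h_0)\|$. This proves the first bound. The second follows from $\|J(a)\|\ge1$ and
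$$f(x)=(I-\Pi)f(a)+J(a)(h-h_0)+e(h).\qquad∎$$

**Proof of Theorem 2.** Take $K=\mathcal U^{\varepsilon_0}$ and $\tau=1/(1+\eta/2)$. Apply Propositions 14 and 15 with $Cr\le\eta/2$ to obtain (a) and (b). For (d), also require $Cr\kappa\le\eta$. Under the gap assumption in (c), the soft projector for $(1-\eta,1-\eta/2)$ is itself a $(D,\tau)$-field, and we use it in place of Proposition 14. ∎

### A.2 Upper Bounds in Theorems 5 and 6

We use the following published facts.

- **(F1)** Over a complex of dimension at most $k$, a vector bundle of rank $p\ge k$ has $p-k$ independent sections. Two stably isomorphic bundles of the same rank $p>k$ are isomorphic (Husemoller, 1994).
- **(F2)** Every closed smooth $D$-manifold with $D\ge2$ immerses in $\mathbb R^{2D-\alpha(D)}$ (Cohen, 1985).

Let $\Phi$ be $D$-admissible. For a compact set $K\subseteq\mathcal U^0$, put $X_j=\{x\in K:\dim\ker J(x)=j\}$. The set $X_D$ is compact. The next lemma shows that all obstructions come from it.

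**Lemma 16.** *Let $\max(D,2D-2)\le d<N$. Suppose that a vector bundle $F$ of rank $N-d$ over $K$ embeds, over $X_D$, into $(\ker J)^\perp$. Then $K$ lies in a $d$-manifold.*

**Proof.** Up to isomorphism, $F$ is the range of a smooth family $\pi(x)$ of orthogonal projectors of some $\mathbb R^p$, defined near $K$. The Jacobian has constant rank on $X_D$. Composing the embedding with $(J^T)^+$ therefore gives a continuous map $B:X_D\to\mathbb R^{M\times p}$ such that $J^TB$ is injective on $F$.

This property is open, so we may take $B$ smooth on $\mathbb R^N$. It then also holds on $X_D$ for $B+\Gamma$, for every small constant matrix $\Gamma$.

Let $a\in X_j$ with $j\le D-1$. Near $a$, the set $K$ lies in a $j$-manifold $W_a$, defined by $N-j$ components of $f$ with independent gradients. After shrinking $W_a$, there is $V\in\mathbb R^{N\times(N-j)}$ such that $J(x)V$ is injective on $W_a$. If $J^T(B+\Gamma)$ is not injective on $F_x$ at some $x\in W_a$, then
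$$V^TJ(x)^T(B(x)+\Gamma)\xi=0\quad\text{for some unit vector }\xi\in F_x.$$
For fixed $(x,\xi)$, these are $N-j$ independent affine conditions on $\Gamma$, with locally Lipschitz coefficients. The offending matrices are therefore covered by countably many Lipschitz images of subsets of a Euclidean space of dimension
$$j+(N-d-1)+Mp-(N-j)=Mp+2j-d-1<Mp.$$
They form a null set. Countably many $W_a$ cover $K\setminus X_D$, so some small $\Gamma$ gives injectivity on all of $K$.

The $C^1$ section $\pi(B+\Gamma)^Tf$ of $F$ vanishes on $K$ and has surjective derivative there. Its zero set in a neighborhood of $K$ is the required manifold. ∎

**Proof of the upper bounds.** Take $K=\mathcal U^0$. We may assume that $N$ exceeds the claimed dimension, since otherwise $\mathbb R^N$ itself works.

By compactness, $\sigma_{N-D}$ has a positive lower bound on $K$. After normalization, the projectors onto $\ker J$ over $X_D$ coincide with a soft projector, so they form a $(D,1/2)$-field. Apply Proposition 15 to $X_D$ with $\varepsilon_0=0$. We obtain an open set $\Omega\supseteq X_D$ and a $D$-manifold $W$ with
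$$K\cap\Omega\subseteq W\subseteq\Omega,\qquad TW=\ker J\ \text{ on }X_D.$$

A compact component of $W$ contained in $K$ lies in $X_D$ and is open and closed in $K$. There are finitely many such components. Remove them from $K$ and $W$. At the end we add them back as separate components, after shrinking the manifold constructed for the remainder. From every other compact component of $W$, delete a point outside $K$.

Give $W$ a compatible smooth structure, and choose a compact $D$-manifold with boundary $W_0\subset W$ containing $X_D$ in its interior. It has no closed component, so it has the homotopy type of a complex of dimension at most $D-1$. Its normal bundle $\nu$ has rank $N-D$ and equals $(\ker J)^\perp$ over $X_D$. It remains to choose $F$ in Lemma 16.

*Any $D$.* By (F1), $\nu$ has $N-2D+1$ independent sections. A trivial bundle $F$ gives $d=2D-1$.

*$D$ not a power of two, $N\ge2D$.* By (F2) applied to its double, $W_0$ immerses in $\mathbb R^{2D-2}$. Let $\nu'$ be the normal bundle of this immersion. The bundles $\nu$ and $\nu'\oplus\mathbb R^{N-2D+2}$ are stably isomorphic and have rank at least $D$, so they are isomorphic. A trivial $F$ gives $d=2D-2$. This proves Theorem 6(b).

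*$D$ even and not a power of two, $N=2D-1$.* The same argument shows that $\nu\oplus\mathbb R$ has two independent sections. We need one nowhere vanishing section of $\nu$.

Adjoining the unit vector of $\mathbb R$ maps the sphere bundle of $\nu$ into the bundle of orthonormal $2$-frames of $\nu\oplus\mathbb R$. On fibers, this is the inclusion in the fibration
$$S^{D-2}\to V_2(\mathbb R^D)\to S^{D-1}.$$
The first two spaces are $(D-3)$-connected. Since $D$ is even, the fibration has a section, so the inclusion is an isomorphism on $\pi_{D-2}$. The primary obstructions of the two bundles therefore correspond, and both vanish. There is no further obstruction over a complex of dimension $D-1$. Again $d=2D-2$.

*$D=2$.* Here $W_0$ has the homotopy type of a graph, so $\nu\cong\lambda\oplus\mathbb R^{N-3}$ with $\lambda=\det TW_0$. The bundle $\lambda$ is trivial on $\partial W_0$. The closed sets $K\cap W_0$ and $K\setminus\operatorname{int}W_0$ cover $K$ and meet only within $\partial W_0$. Hence $\lambda$ extends from the first to all of $K$ by gluing a trivial bundle on the second. Taking $F=\lambda\oplus\mathbb R^{N-3}$ gives $d=2$. ∎

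### A.3 Lower Bounds

We use the standard properties of characteristic classes and projective bundles (Milnor and Stasheff, 1974; Husemoller, 1994).

#### A.3.1 Proofs of Propositions 7, 8 and 9

**Proof of Proposition 7.** Cover $K$ by finitely many open sets $O_i$ carrying smooth submersions $g_i:O_i\to\mathbb R^{N-D}$ that vanish on $K\cap O_i$. Choose $\chi_i\in C_c^\infty(O_i)$ with no common zero on $K$. Choose also a smooth function $h$ with zero set $K$, equal to $1$ outside a ball. Take $\Phi=(h,\chi_1g_1,\chi_2g_2,\dots)$ and $x^\star\in K$. ∎

**Proof of Proposition 8.** Local containment holds because the Jacobian of (1) never vanishes.

Let $\mathcal M$ be a connected manifold containing $K_1$. Over the disc $\{|z|\le1,\ w=0\}\times\{0\}$, its tangent spaces contain the fixed $(D-1)$-plane $E=\mathbb C\times\{0\}\times\mathbb R^{D-3}$. At $z=e^{2i\theta}$ they also contain the line $\mathbb Re^{i\theta}$ in the $w$-plane. Thus $\dim\mathcal M\ge D$. If equality held, $T\mathcal M\cap E^\perp$ would be a line bundle over the disc with a nontrivial restriction to the boundary, which is impossible. ∎

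**Proof of Proposition 9.** *Case 1: $D$ is not a power of two.* Then $k=N-D$ is even and $2\le k\le D-1$. Write $u=(u_0,u')\in S^k\subset\mathbb R\times\mathbb R^k$ and put
$$K_2=\big\{\big((1+su_0)u,\ su'\big):u\in S^k,\ |s|\le\tfrac12\big\}\times[-1,1]^{D-k-1}\subset\mathbb R^N.$$
The map $(u,y)\mapsto((1+y_0)u,y')$, for $y=(y_0,y')\in\mathbb R^{k+1}$ with $\|y\|<1$, parametrizes a tubular neighborhood of $S^k$ in $\mathbb R^{2k+1}$. The first factor of $K_2$ is the embedded cylinder $y=su$. Along $s=0$, its normal bundle is $\{y\perp u\}=TS^k$.

Suppose that $TS^k$ splits into two bundles of positive rank. Both are orientable, and their Euler classes lie in vanishing cohomology groups. This contradicts $\chi(S^k)=2$.

*Case 2: $D\ge4$ is a power of two, and $N=2D-1$.* Let $\lambda$ be the Möbius line bundle over $S^1$, and let $\widehat W$ be the projective bundle of $\lambda\oplus\mathbb R^{D-1}$. Its mod $2$ cohomology and total Stiefel–Whitney class are
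$$\mathbb F_2[y,b]/(b^2,\ y^D+y^{D-1}b),\qquad w(\widehat W)=(1+y)^{D-1}(1+y+b),$$
where $y$ and $b$ have degree one.

Let $K_2$ be $\widehat W$ with an open ball removed. Every connected noncompact smooth $D$-manifold embeds in $\mathbb R^{2D-1}$ (Hirsch, 1961). Applying this to $\widehat W$ minus a point embeds $K_2$. Let $\nu$ be its normal bundle, of rank $D-1$.

Removing the ball kills the cohomology in degree $D$ and leaves lower degrees unchanged. Thus $(1+y)^D=1$ on $K_2$, and $w(K_2)=1+b(1+y)^{D-1}$. This class is its own inverse, so
$$w(\nu)=1+b(1+y)^{D-1},\qquad w_{D-1}(\nu)=by^{D-2}\ne0.$$

We now argue as in Eisenstein's criterion. Suppose that $\nu=\nu_1\oplus\nu_2$, with positive ranks $p+q=D-1$. Modulo $b$, the classes $w(\nu_1)$ and $w(\nu_2)$ are polynomials in $y$ of degrees at most $p$ and $q$, with product $1$ in $\mathbb F_2[y]/(y^D)$. Since $p+q<D$, their product is $1$ in $\mathbb F_2[y]$, so both equal $1$. Hence $w_p(\nu_1)$ and $w_q(\nu_2)$ are multiples of $b$. Their product $w_{D-1}(\nu)$ then vanishes, a contradiction. ∎

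#### A.3.2 Proof of the Lower Bound in Theorem 5

A $D$-dimensional disc gives $d^\star(D)\ge D$, which settles $D\le2$.

For $D\ge3$, let $N$ be the claimed value, and place disjoint copies of $K_1$ and $K_2$ in $\mathbb R^N$. Both have codimension at least two. By general position, we can join them by a smooth embedded arc that meets them only at its endpoints, and we can prescribe the arc near these endpoints. Let it leave $K_1$ along $(z,w)=(1,t)$, $t\ge1$, which stays in the zero set of (1). Let it leave $K_2$ through a boundary point, inside a slightly larger smooth $D$-manifold.

The union $K$ is connected and satisfies the hypothesis of Proposition 7. Suppose that a connected $d$-manifold $\mathcal M$ contains it. Proposition 8 gives $d>D$. The orthogonal complement of $TK_2$ in $T\mathcal M|_{K_2}$ is then a nonzero subbundle of the normal bundle of $K_2$. Proposition 9 forces $d=N$. ∎

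#### A.3.3 Proofs of Proposition 10 and Theorem 6(a)

**Proof of Proposition 10.** Let $K$ be the solution set, and put $\ell_0=\mathbb Re_0$.

*Step 1: the solutions.* Suppose that $p_{i-1}$ projects onto a line $\ell_{i-1}\subseteq\operatorname{span}(e_0,\dots,e_{i-1})$. Then (2) says that $A_i$ belongs to the two-dimensional space $\Pi_i$ of traceless symmetric operators on the plane $\ell_{i-1}\oplus\mathbb Re_i$. If also $|A_i|=1$, then $p_i$ projects onto a line $\ell_i$ in this plane. When $\ell_n$ is defined, put $\Pi_{n+1}=\ell_n$.

At a point of $K$, let $j\in\{0,\dots,n\}$ be maximal with $|A_1|=\dots=|A_j|=1$. Then $A_i\in\Pi_i$ for $i\le j+1$, and (3) gives $A_i=0$ for $i>j+1$.

*Step 2: the kernel.* Let $(\dot A_1,\dots,\dot A_{n+1},\dot t)$ solve the linearized system. By (3), $\dot A_i=0$ for $i>j+1$. By (2), each $\dot A_i$ with $i\le j+1$ is determined by its predecessors up to an element of $\Pi_i$.

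If $i\le j$ and $A_{i+1}\ne0$, then (3) also gives $\operatorname{tr}(A_i\dot A_i)=0$. This leaves at most one degree of freedom for $\dot A_i$. The condition applies to all $i<j$. If $A_{j+1}\neq0$, it applies to all $i\le j$. If $A_{j+1}=0$, then $t^2=n+1-j>0$, and (4) determines $\dot t$.

In both cases, $\dot A_1,\dots,\dot A_j$ and $\dot t$ contribute at most $j+1$ dimensions. The variable $\dot A_{j+1}$ contributes at most two if $j<n$, and at most one if $j=n$. The total is at most $n+2=D$.

*Step 3: a trivial bundle.* Let $\mathcal F\subset K$ be defined by $|A_1|=\dots=|A_n|=1$, $v=0$ and $t=1$. It is the manifold of sequences of lines $\ell_i\subset\ell_{i-1}\oplus\mathbb Re_i$, an iterated bundle of projective lines. The vertical tangent bundle at level $i$ is $\det(\ell_{i-1}\oplus\mathbb R)\cong\ell_{i-1}$. With $y_i=w_1(\ell_i)$ and $y_0=0$, we therefore have
$$T\mathcal F\cong\ell_0\oplus\dots\oplus\ell_{n-1},\qquad H^*(\mathcal F;\mathbb F_2)=\mathbb F_2[y_1,\dots,y_n]/(y_i^2-y_{i-1}y_i)_{1\le i\le n}.$$
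The squarefree monomials form a basis of this ring.

The inclusion $\mathcal F\subset K$ is null-homotopic. Indeed, shrink $A_n$ to zero, then $A_{n-1}$, and so on, with $t>0$ determined by (4). Equations (2) and (3) hold throughout.

Let $\mathcal M$ be the component through $\mathcal F$ of a manifold containing $K$. By the null-homotopy, $T\mathcal M|_{\mathcal F}$ is trivial. It contains $T\mathcal F$ and the velocities of two kinds of curves in $K$: those that rescale $A_n$, and those that move $v$ along $\ell_n$, with $t$ adjusted in both cases. These directions are independent. Hence
$$T\mathcal M|_{\mathcal F}\cong T\mathcal F\oplus\mathbb R\oplus\ell_n\oplus\nu,\qquad\operatorname{rank}\nu=\dim\mathcal M-D.$$
The argument is unchanged after a $C^1$ embedding of the ambient space. It follows that
$$w(\nu)=\prod_{i=1}^n(1+y_i)^{-1}=\sum_{k_1,\dots,k_n\ge0}y_1^{k_1}\cdots y_n^{k_n}.$$

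*Step 4: a nonzero class.* Reduce each monomial using $y_i^k=y_{i-1}^{k-1}y_i$ for $k\ge2$, in the order $i=n,\dots,1$. The result is $\prod_{i\in I}y_i$ exactly when:

- the exponents vanish outside $I$;
- on each maximal interval of $I$, of length $l$ say, the exponents sum to $l$, and the last $s$ of them sum to at least $s$ for every $s\le l$.

On one interval, these sequences are counted by the Catalan number $\frac1{l+1}\binom{2l}l$. This number is odd when $l+1$ is a power of two.

Write $n+1=D-1$ as a sum of $\alpha(D-1)$ powers $2^{r_i}$. Let $I\subseteq\{1,\dots,n\}$ consist of intervals of lengths $2^{r_i}-1$, possibly empty, separated by single indices. The coefficient of $\prod_{i\in I}y_i$ in $w(\nu)$ is then odd. Thus
$$\dim\mathcal M-D=\operatorname{rank}\nu\ge|I|=D-1-\alpha(D-1).\qquad∎$$

**Proof of Theorem 6(a).** Let $u$ be the vector of unknowns in (2)–(4). Add a matrix unknown $U$ and the equation $U=uu^T$, and use $U$ to rewrite the cubic terms as quadratic ones. To reach any larger $N$, add unknowns $z$ and the equations $z=0$. Let $\Phi$ collect all the equations, and let $x^\star$ be a solution.

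These operations preserve the dimension of the kernel at each solution. They replace the solution set by its image under the embedding $u\mapsto(u,uu^T,0)$. The Jacobian of $\Phi$ is Lipschitz because $\Phi$ is quadratic. All its uncertainty regions are compact, by (4) and the added equations. Proposition 10 now gives the result, together with $\alpha(D-1)\le\log_2D$. ∎
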